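# Computation over Gaussian MIMO Multiple Access Channels: A 60° Threshold and the Two-User High-Power Sum Capacity for Wide and Narrow Angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compute-and-forward lets a receiver decode a sum of codewords at rates at which it may be unable to decode the codewords themselves. This paper bounds that advantage, over all codes, for the real Gaussian multiple-input multiple-output (MIMO) multiple access channel (MAC) with fixed and known channel matrices. The receiver may compute any function that is one-to-one in each message. For two users, the answer depends on the principal angles between the column spaces of the channel matrices. We first prove that the computation capacity region equals the MAC capacity region at every power if and only if every angle is at least $60^\circ$. The sufficient condition extends to any number of users. We then determine the two-user computation sum capacity exactly, for all powers above a finite channel-dependent threshold, whenever no angle has its cosine in $[1/2,4/5]$. It is attained by lattice codes that decode a sum along each narrow angle and both codewords along each wide one. For the other channels, at high power, the same formula is accurate to $0.126$ bit per excluded angle, and it is not exact when the largest cosine lies in $(1/2,3/5]$.

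## I. Introduction

A node in a wireless network often needs only a combination of the messages it hears. A relay between two users, for example, can forward the sum of their messages, and each user then subtracts its own. Compute-and-forward (CF) [1] decodes such a sum directly by using lattice codes. The resulting rates can lie far outside the capacity region of the multiple access channel (MAC).

Compute-forward multiple access (CFMA) [2] uses a decoded sum as the first step towards recovering all messages. Zhang, Evans and Zhu [3] extended it to two users with multiple antennas. Their condition for the serial scheme to reach the sum capacity [3, Theorem 2] says that the first sum must be decodable at a total rate no smaller than the MAC sum capacity. With one receive antenna, enough power always ensures this. They observed that with several antennas it does not. For two single-antenna users whose channel vectors meet at an angle $\theta\in(0^\circ,90^\circ]$, their high-power condition [3, Corollary 1] reduces to $\cos\theta>3/5$.

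This raises two questions that cannot be answered by analysing one scheme. When lattice codes fail to make computing easier than decoding, could other codes succeed? When they succeed, could other codes do better? We address both questions with upper bounds that hold for all codes.

### A. Related work

The use of a common linear code to compute a sum goes back to Körner and Marton [4]. Lattice versions for Gaussian channels appear in [1], [5], [6], and a general entropy formula for the achievable rates is given in [7]. These rates are usually compared with the cut-set bound, in which each user has the channel to itself. A MIMO scheme that approaches this bound at high power under suitable channel conditions is given in [8].

The closest earlier work is the space-division scheme of Yuan, Yang and Collings [9] for two-way relaying. It computes sums of nearly parallel streams and fully decodes nearly orthogonal ones. At high power, its sum rate is within $\frac12\log(5/4)$ bit per user antenna of the cut-set bound. Our transmission scheme uses their idea, in coordinates adapted to finite power, together with dithered probabilistic shaping [10]. Our contribution is the matching converse and the $60^\circ$ threshold.

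Less is known about converses. Khisti, Hern and Narayanan [11] improved on the cut-set bound for a binary erasure MAC. Zhu, Lim and Gastpar [12] showed that a code which computes at rates above the MAC sum capacity cannot also serve for multiple access on a matched channel. We know of no published result that identifies the Gaussian MIMO channels on which such codes exist. Our main tool is the concavity of mutual information in the matrix signal-to-noise ratio (SNR) [13]–[15]. We also compare the channel with stronger ones, in the spirit of channel enhancement [16].

### B. Paper contributions

- For $L$ users whose signal spaces satisfy the separation condition (4), every code obeys $\mathsf H(\text{messages}\mid\text{output})\le L\,\mathsf H(\text{function}\mid\text{output})$. Computation then gives no rate gain at any power (Theorem 1).
- For two users, this condition says that all principal angles are at least $60^\circ$, and it is sharp. Any smaller angle gives a gain at high power (Theorem 2). The threshold over all codes is therefore $\cos\theta=1/2$, whereas the lattice threshold is $3/5$.
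- For two users, we find the exact computation sum capacity under covariance constraints that meet explicit SNR and correlation conditions (Theorem 4).
- For two users under a power constraint, we find it for all sufficiently large powers when no angle has its cosine in $[1/2,4/5]$. Otherwise we find it to within $0.126$ bit per such angle (Theorem 5). For a receiver that decodes a function, the high-power loss of [9] is thus unavoidable on channels with no such angle.

## II. System Model

There are $L$ users with $t$ antennas each and a receiver with $r$ antennas. Over $n$ channel uses the output is

$$Y=\sum_{l=1}^L H_lX_l+Z. \tag{1}$$

Here $X_l\in\mathbb R^{t\times n}$, the nonzero matrices $H_l\in\mathbb R^{r\times t}$ are fixed and known to all terminals, and $Z$ has independent standard Gaussian entries. We write $|\cdot|$ for the determinant, $\mathsf H$ for entropy, $\mathsf h$ for differential entropy and $\mathsf I$ for mutual information. Logarithms are binary.

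**Definition 1 (Computation code).** The messages $W=(W_1,\dots,W_L)$ are independent, and $W_l$ is uniform on a set of size $2^{nR_l}$. A computation code consists of

1. encoders $X_l(W_l)$ with $\mathbb E\|X_l\|_F^2\le nP$;
2. a function $S=f(W)$ that is one-to-one in each argument when the others are fixed;
3. a decoder that estimates $S$ from $Y$.

A rate tuple is achievable if it is the limit of the rates of a sequence of codes with $n\to\infty$ and vanishing average error probability. The achievable tuples form the *computation capacity region*. Their largest sum rate is the *computation sum capacity* $C_{\rm comp}(P)$.

The function may be a modulo sum of the messages, an integer combination of lattice codewords with nonzero coefficients, or $W$ itself. The last choice shows that the region contains the MAC capacity region, whose sum capacity is [17]

$$C_{\rm sum}(P)=\max_{K_l\succeq0,\ \operatorname{tr}K_l\le P}\ \tfrac12\log\Big|I+\sum_lH_lK_lH_l^T\Big|.$$

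For $K=(K_1,\dots,K_L)$, we write $C_{\rm comp}(K)$ when the power constraint is replaced by $\frac1n\mathbb E[X_lX_l^T]\preceq K_l$. Subtracting the mean codeword preserves both kinds of constraint, so in converse proofs we assume $\mathbb EX_l=0$.

By Fano's inequality, $\epsilon_n:=\frac1n\mathsf H(S|Y)\to0$ for any reliable sequence of codes. Let $W_{-l}$ denote all messages except $W_l$. Then $nR_l=\mathsf H(S|W_{-l})\le\mathsf I(W_l;Y|W_{-l})+n\epsilon_n$, which gives the cut-set bound

$$C_{\rm comp}(K)\le\sum_l\tfrac12\log|I+H_lK_lH_l^T|. \tag{2}$$

For two users, let $t_l=\operatorname{rank}H_l$ and $k=\min(t_1,t_2)$. Let $\Pi_l$ be the orthogonal projection onto the column space of $H_l$. The *principal angles* $0^\circ\le\theta_1\le\dots\le\theta_k\le90^\circ$ are the angles whose cosines are the $k$ largest singular values of $\Pi_1\Pi_2$.

Our converses apply a fixed code to channels other than (1). For a random matrix $X$ and $J\succeq0$, define

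$$Y_J=J^{1/2}X+Z. \tag{3}$$

By sufficiency, an observation $AX+Z$ is equivalent to $Y_{A^TA}$. Likewise, $Y_{J+J'}$ is equivalent to the pair $(Y_J,Y_{J'})$ with independent noises. We use the following known result.

**Lemma 1 ([13], [14]; see [15, Sec. 2.1]).** *Let $X$ and $S$ be functions of a random variable $W$ with finitely many values. Then $J\mapsto\mathsf I(X;Y_J|S)$ is concave and nondecreasing on the positive semidefinite cone. Equivalently, $J\mapsto\mathsf H(W|S,Y_J)$ is convex and nonincreasing.*

## III. Computing versus decoding

In this section we characterize the two-user channels on which computation gives no gain at any power.

### A. Computation capacity region for wide angles

**Theorem 1.** *Suppose that*

$$\Big\|\sum_{l=1}^LH_lx_l\Big\|^2\ge\frac12\sum_{l=1}^L\|H_lx_l\|^2\quad\text{for all }x_1,\dots,x_L\in\mathbb R^t. \tag{4}$$

*Then every computation code, of every length and power, satisfies*

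$$\mathsf H(W|Y)\le L\,\mathsf H(S|Y). \tag{5}$$

*The computation capacity region therefore equals the MAC capacity region for every $P$.*

*Proof:* We use induction on $L$. For $L=1$, $S$ determines $W$.

For $L\ge2$, stack the inputs into one matrix $X$ and put $J=[H_1\cdots H_L]^T[H_1\cdots H_L]$. Then $Y$ is equivalent to $Y_J$. If $D$ is the block diagonal part of $J$, condition (4) says $D\preceq2J$. Let $J_l$ be $J$ with its $l$-th block row and column set to zero. Each diagonal block appears in $L-1$ of these matrices and each off-diagonal block in $L-2$, so

$$\frac1L\sum_lJ_l=\frac{L-2}{L}J+\frac1LD\preceq J.$$

Lemma 1 gives

$$\mathsf H(W|S,Y)\le\frac1L\sum_l\mathsf H(W|S,Y_{J_l}). \tag{6}$$

The pair $(S,W_{-l})$ determines $W$. Also, $Y_{J_l}$ is equivalent to the output with user $l$ removed. Hence

$$\mathsf H(W|S,Y_{J_l})\le\mathsf H(W_{-l}|Y_{J_l})=\mathsf H(W_{-l}|Y,W_l).$$

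For each fixed value of $W_l$, the other users form a computation code on a channel that again satisfies (4). By induction, the last term is at most $(L-1)\mathsf H(S|Y,W_l)\le(L-1)\mathsf H(S|Y)$. Substituting in (6) and adding $\mathsf H(S|Y)$ proves (5).

Now put $K_l=\frac1n\mathbb E[X_lX_l^T]$. For every set $\mathcal T$ of users, (5) gives

$$\sum_{l\in\mathcal T}R_l\le\tfrac1n\mathsf I(W_{\mathcal T};Y|W_{\mathcal T^c})+L\epsilon_n\le\tfrac12\log\Big|I+\sum_{l\in\mathcal T}H_lK_lH_l^T\Big|+L\epsilon_n.$$

Along a subsequence on which the $K_l$ converge, these become the inequalities that define the MAC capacity region. ∎

**Remark 1.** For two users, (4) says that $\|u\|^2+\|v\|^2+4u^Tv\ge0$ for all $u$ and $v$ in the respective column spaces. This is equivalent to $\theta_1\ge60^\circ$. For fixed $L$ and $t$ and independent standard Gaussian channel coefficients, $J/r\to I$ as $r\to\infty$. So (4) holds with probability tending to one as the receive array grows.

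### B. Sharpness of the threshold

**Theorem 2.** *For two users with $\theta_1<60^\circ$, there is a $\gamma>0$, depending only on $\theta_1$, such that*

$$\liminf_{P\to\infty}\big(C_{\rm comp}(P)-C_{\rm sum}(P)\big)\ge\gamma.$$

*Proof:* Choose $p_l$ so that the vectors $q_l=H_lp_l$ have unit length and $q_1^Tq_2=\cos\theta_1$. Then $\kappa:=\|q_1-q_2\|<1$. Fix an amplitude $a$ and a constant $P_1>a^2\max_l\|p_l\|^2$. In each channel use, user $l$ sends

$$x_l=u_l+a(-1)^{b_l}p_l.$$

The $u_l$ come from independent Gaussian codebooks whose covariances attain $C_{\rm sum}(P-P_1)$. The bits $b_l$ carry a second message of each user. Both users encode these messages with the same binary linear code and add independent uniform dithers.

Averaged over the dithers, all the bits are independent and uniform. The receiver first decodes both Gaussian layers, treating the binary layers as noise. This is possible at any sum rate below $\mathsf I(u_1,u_2;y)$. Subtracting them leaves

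$$\tilde y=a(-1)^{b_1}q_1+a(-1)^{b_2}q_2+z.$$

The bits $b=b_1\oplus b_2$ form a dithered codeword for the modulo-two sum of the second messages. A decoder that uses only the sum of the dithers sees a memoryless channel from $b$ to $\tilde y$. Random linear coset codes therefore deliver this sum at any rate below $\mathsf I(b;\tilde y)$ [18, Sec. 6.2].

Let $S$ consist of the two first messages and this sum. It is one-to-one in each user's message pair. The average power of the random code concentrates below $P$, so we can fix a realization that meets the constraint and has small error probability.

Since $\mathsf h(y)\ge\mathsf h(y|b_1,b_2)$, we have

$$\mathsf I(u_1,u_2;y)=\mathsf h(y)-\mathsf h(\tilde y)\ge C_{\rm sum}(P-P_1)-\mathsf I(b_1,b_2;\tilde y).$$

Adding the binary rates $2\,\mathsf I(b;\tilde y)$ gives

$$C_{\rm comp}(P)\ge C_{\rm sum}(P-P_1)+\mathsf H(b_1|b,\tilde y)-\mathsf H(b|\tilde y). \tag{7}$$

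Let $Q$ be the Gaussian tail function and $h_2$ the binary entropy. When $b=1$, the two possible signal points are $\pm a(q_1-q_2)$, and the best test between them errs with probability $Q(a\kappa)$. Since $h_2(p)\ge2\min(p,1-p)$ and $\Pr(b=1)=1/2$, we get $\mathsf H(b_1|b,\tilde y)\ge Q(a\kappa)$.

Signal points with different values of $b$ are at distance $2a$. The nearest-point rule thus errs about $b$ with probability at most $2Q(a)$. For large $a$, it follows that $\mathsf H(b|\tilde y)\le h_2(2Q(a))$.

As $a\to\infty$, these two bounds are $e^{-\kappa^2a^2/2+o(a^2)}$ and $e^{-a^2/2+o(a^2)}$. Because $\kappa<1$, we can fix $a$ so that $\gamma=Q(a\kappa)-h_2(2Q(a))>0$. Finally, scaling the covariances shows that $C_{\rm sum}(P)-C_{\rm sum}(P-P_1)\le\frac r2\log\frac P{P-P_1}\to0$. The claim follows from (7). ∎

Theorems 1 and 2 give the following characterization.

**Corollary 1.** *For two users, the computation capacity region equals the MAC capacity region at every power if and only if every principal angle is at least $60^\circ$.*

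## IV. The two-user computation sum capacity

From now on $L=2$. For $K=(K_1,K_2)$, put $M_l=I-(I+H_lK_lH_l^T)^{-1}$. Let $\rho_1\ge\dots\ge\rho_k$ be the $k$ largest singular values of $M_1^{1/2}M_2^{1/2}$. They lie in $[0,1)$. Our candidate for the sum capacity is the continuous function

$$\Phi(K)=\frac12\log\big|I+H_1K_1H_1^T+H_2K_2H_2^T\big|+\frac12\sum_{i=1}^k\log^+\frac{1+\rho_i}{4(1-\rho_i)}. \tag{8}$$

The first term is the MAC sum rate, and the second is the gain from computing. We assume that $m_l:=\operatorname{rank}(H_lK_lH_l^T)\ge1$ for both users, since otherwise the problem is point-to-point.

### A. Equivalent channel model

Let $B_l$ be $K_l^{1/2}$ times the matrix of right singular vectors of $H_lK_l^{1/2}$ with nonzero singular values. Then $B_lB_l^T\preceq K_l$. The matrix $G_l=H_lB_l$ has full column rank $m_l$, and $G_lG_l^T=H_lK_lH_l^T$. Under the covariance constraint, every code can be written as

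$$H_lX_l=G_lC_l,\qquad \tfrac1n\mathbb E[C_lC_l^T]\preceq I.$$

Conversely, any such $C_l$ is realized by $X_l=B_lC_l$.

For orthogonal matrices $O_l$, define

$$V_l=O_l^T(I+G_l^TG_l)^{1/2}C_l,\qquad \tilde H_l=G_l(I+G_l^TG_l)^{-1/2}O_l,\qquad \Sigma_l=O_l^T(I+G_l^TG_l)O_l.$$

Then $\tilde H_l\tilde H_l^T=M_l$ and $\Sigma_l^{-1}+\tilde H_l^T\tilde H_l=I$. By the singular value decomposition, we can choose the $O_l$ so that $\tilde H_1^T\tilde H_2$ is a rectangular diagonal matrix $D_\rho$ with entries $\rho_i$.

Stack $V_1$ and $V_2$ into $V$, and put $\tilde H=[\tilde H_1\ \tilde H_2]$ and $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$. For independent zero-mean inputs, the model becomes

$$Y=\tilde HV+Z,\qquad \tfrac1n\mathbb E[VV^T]\preceq\Sigma,\qquad \Omega_0:=\Sigma^{-1}+\tilde H^T\tilde H=\begin{bmatrix}I&D_\rho\\D_\rho^T&I\end{bmatrix}. \tag{9}$$

We call the $i$-th rows of $V_1$ and $V_2$ the $i$-th *mode*. If $m_1\ne m_2$, the remaining rows are *unpaired*. The matrix $\Omega_0$ is block diagonal over the modes, but $\Sigma$ need not be.

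We have $|\Sigma_l|=|I+H_lK_lH_l^T|$, and the determinant in (8) equals $|\Sigma||\Omega_0|$. Therefore

$$\Phi(K)=\tfrac12\log|\Sigma|+\sum_i\phi(\rho_i),\qquad \phi(\rho)=\max\Big\{\tfrac12\log(1-\rho^2),\ \log\frac{1+\rho}2\Big\}. \tag{10}$$

The two branches of $\phi$ meet at $\rho=3/5$, and $\log(4/5)\le\phi\le0$.

Let $\lambda_{\min}$ be the smallest of the nonzero eigenvalues of $H_1K_1H_1^T$ and $H_2K_2H_2^T$. We define

$$\eta=\frac1{1+\lambda_{\min}},\qquad\text{so that}\qquad\Sigma^{-1}\preceq\eta I. \tag{11}$$

### B. Transmission scheme and achievable rates

**Theorem 3.** *For every two-user channel and every $K$, $C_{\rm comp}(K)\ge\Phi(K)$.*

*Proof:* Fix a small $\delta>0$. There are lattices $\Lambda\subset\mathbb R^n$ with cell volume $(2\pi e)^{n/2}2^{n\delta}$ such that a standard Gaussian vector leaves the Voronoi cell with probability tending to zero [19].

Assign the lattice $\sigma_{li}\Lambda$ to row $i$ of user $l$, where

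$$(\sigma_{1i}^2,\sigma_{2i}^2)=\begin{cases}\big(\frac2{1+\rho_i},\frac2{1+\rho_i}\big),&\rho_i>3/5,\\[3pt]\big(\frac1{1-\rho_i^2},\,1\big),&\rho_i\le3/5.\end{cases}$$

For an unpaired row, take $\sigma_{li}=1$. Let $\Gamma_l$ be the product of the lattices of user $l$. Let $V_l$ have independent $\mathcal N(0,\Sigma_l)$ columns, and define the dither $U_l=V_l\bmod\Gamma_l$.

*Decoding.* The error $V-\mathbb E[V|Y]$ has independent $\mathcal N(0,\Omega_0^{-1})$ columns. Write $v_{li}$ and $e_{li}$ for the rows of $V$ and of this error. By (9), the entries of

$$e_{1i}+e_{2i},\qquad e_{1i},\qquad e_{2i}+\rho_ie_{1i}$$

have variances $2/(1+\rho_i)$, $1/(1-\rho_i^2)$ and $1$, respectively. Unpaired rows have error variance $1$.

A receiver that knows the dithers rounds to the appropriate lattice cosets. If $\rho_i>3/5$, it recovers $v_{1i}+v_{2i}$. Otherwise it recovers $v_{1i}$, hence $e_{1i}$, and then $v_{2i}$. It also recovers the unpaired rows. Each step has vanishing error probability. Let $S$ be the list of recovered vectors, which is one-to-one in each of $V_1$ and $V_2$.

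*Codebooks.* Put $R_l^*=\frac12\log|\Sigma_l|-\sum_i\log\sigma_{li}$. By (10), $R_1^*+R_2^*=\Phi(K)$. Since $\sigma_{li}^2\le1/(1-\rho_i^2)$, we have

$$R_1^*\ge\frac12\log\frac{|I+G_1G_1^T+G_2G_2^T|}{|I+G_2G_2^T|}>0,$$

and likewise $R_2^*>0$.

Let $g_l$ be the density of $V_l$, and let $\bar g_l$ be the density of $U_l$ on a cell of $\Gamma_l$. Given $U_l$, the variable $V_l$ is discrete, and its realized value has probability $g_l(V_l)/\bar g_l(U_l)$. With probability at least $1-2^{-n\delta}$, we have $\bar g_l(U_l)\ge2^{-n\delta}/\operatorname{Vol}(\Gamma_l)$. The law of large numbers for $\log g_l(V_l)$ then gives, with probability tending to one,

$$g_l(V_l)/\bar g_l(U_l)\le2^{-n(R_l^*-(t+2)\delta)}.$$

Given $U_l$, draw $\lfloor2^{n(R_l^*-(t+3)\delta)}\rfloor$ codewords independently from this conditional law. The transmitted codewords have exactly the Gaussian law used in the decoding analysis. By the last display and the union bound, a given codeword is repeated in its codebook with vanishing probability. It also violates $\frac1nX_lX_l^T\preceq(1+\delta)K_l$ with vanishing probability.

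Fix dithers and codebooks for which the error probability and the fractions of such codewords all vanish, and delete those codewords. What remains is a computation code for the constraint $(1+\delta)K$, with limiting sum rate $\Phi(K)-2(t+3)\delta$. Apply this construction to $K/(1+\delta)$ and let $\delta\to0$. ∎

### C. Upper bound for arbitrary codes

Fix a computation code in the model (9). For $\Omega\succeq\Sigma^{-1}$, let $Y[\Omega]$ be the observation (3) of $V$ with $J=\Omega-\Sigma^{-1}$. The true output is equivalent to $Y[\Omega_0]$. Define the *deficit*

$$\Delta(\Omega)=\tfrac12\log|\Sigma\Omega|-\tfrac1n\mathsf I(W;Y[\Omega]). \tag{12}$$

It measures how much less information the code conveys than a Gaussian input would. Define $\Delta_l$ in the same way for user $l$ alone, using $V_l$ and $\Sigma_l$. The deficits of an arbitrary code are unknown, so we will combine two inequalities in which they cancel or have a favourable sign.

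**Lemma 2.** *The functions $\Delta$, $\Delta_1$ and $\Delta_2$ are nonnegative and nondecreasing. Moreover, $\Delta(\operatorname{diag}(A_1,A_2))=\Delta_1(A_1)+\Delta_2(A_2)$.*

*Proof:* Let $J=\Omega-\Sigma^{-1}$ and $E\succeq0$. The linear estimate $\Omega^{-1}J^{1/2}Y[\Omega]$ of $V$ has error $\Omega^{-1}(\Sigma^{-1}V-J^{1/2}Z)$. By (9), the time-averaged second moment of this error is at most $\Omega^{-1}$. The Gaussian maximum-entropy bound gives

$$\tfrac1n\mathsf I(W;Y_E|Y[\Omega])\le\tfrac12\log|I+E^{1/2}\Omega^{-1}E^{1/2}|=\tfrac12\log\frac{|\Omega+E|}{|\Omega|}.$$

Since $Y[\Omega+E]$ is equivalent to $(Y[\Omega],Y_E)$, this says $\Delta(\Omega+E)\ge\Delta(\Omega)$. Nonnegativity follows from $\Delta(\Sigma^{-1})=0$. The same argument applies to $\Delta_l$. Additivity holds because the messages are independent. ∎

When $m_1=m_2$, a bar denotes exchange of the two users:

$$F=\begin{bmatrix}F_{11}&F_{12}\\F_{21}&F_{22}\end{bmatrix},\qquad\bar F=\begin{bmatrix}F_{22}&F_{21}\\F_{12}&F_{11}\end{bmatrix}.$$

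**Lemma 3.** *Let $m_1=m_2$. Suppose that $\Omega\succeq\Omega_0$, $F,\bar F\succeq\Sigma^{-1}$ and $\frac12(F+\bar F)\preceq\Omega$. Then*

$$\begin{aligned}R_1+R_2\le{}&\tfrac12\log|\Sigma|+\log\frac{|\Omega||F_{11}|}{|F|}+2\epsilon_n\\&+\Delta(F)+\Delta(\bar F)-2\Delta(\Omega)-\Delta_1(F_{11})-\Delta_2(F_{11}).\end{aligned} \tag{13}$$

*Proof:* Because $\Omega\succeq\Omega_0$, we have $\mathsf H(S|Y[\Omega])\le n\epsilon_n$. Apply Lemma 1, and then use the fact that $S$ and either message determine the other:

$$\begin{aligned}2\mathsf H(W|Y[\Omega])&\le2n\epsilon_n+\mathsf H(W|S,Y[F])+\mathsf H(W|S,Y[\bar F])\\&\le2n\epsilon_n+\mathsf H(W_2|Y[F])+\mathsf H(W_1|Y[\bar F]).\end{aligned} \tag{14}$$

By (12),

$$\tfrac1n\mathsf H(W|Y[\Omega])=R_1+R_2-\tfrac12\log|\Sigma\Omega|+\Delta(\Omega).$$

Given $W_2$, the observation $Y[F]$ is equivalent to an observation of $V_1$ with matrix SNR $F_{11}-\Sigma_1^{-1}$. The chain rule $\mathsf I(W_2;Y[F])=\mathsf I(W;Y[F])-\mathsf I(W_1;Y[F]|W_2)$ therefore gives

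$$\tfrac1n\mathsf H(W_2|Y[F])=R_2-\tfrac12\log\frac{|\Sigma_2||F|}{|F_{11}|}+\Delta(F)-\Delta_1(F_{11}).$$

In the same way,

$$\tfrac1n\mathsf H(W_1|Y[\bar F])=R_1-\tfrac12\log\frac{|\Sigma_1||F|}{|F_{11}|}+\Delta(\bar F)-\Delta_2(F_{11}).$$

Substituting these three identities in (14) gives (13). ∎

We choose the matrices in Lemma 3 one mode at a time. Let $N(\alpha,\beta)$ be the symmetric $2\times2$ matrix with eigenvalue $\alpha$ on $(1,1)^T$ and eigenvalue $\beta$ on $(1,-1)^T$. The block of $\Omega_0$ for mode $i$ is $N(1+\rho_i,1-\rho_i)$.

**Definition 2 (Test).** A test for $(\rho,\eta)$ consists of symmetric $2\times2$ matrices $\Omega',\Omega'',F,T$ and a number $d$ such that

- (T1) $\Omega',\Omega''\succeq N(1+\rho,1-\rho)$ and $F,T\succeq\eta I$;
- (T2) $\frac12(F+\bar F)\preceq\Omega'$ and $\frac12(T+\bar T)\preceq\Omega''$;
- (T3) $F,\bar F\preceq\Omega''$;
- (T4) $T\preceq\operatorname{diag}(d,F_{11})$ and $dI\preceq\Omega'$.

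Its *value* is

$$\nu=\frac12\log\frac{|\Omega'|F_{11}}{|F|}+\frac12\log\frac{|\Omega''|T_{11}}{|T|}. \tag{15}$$

**Lemma 4.** *Let $0<\eta<1$ and $0\le\rho<1$.*

*(a) If $\rho\le\frac12(1-\eta)$, there is a test of value $\phi(\rho)$.*

*(b) If $\eta\le\frac1{24}$ and $\rho\ge\frac45(1+\eta)$, there is a test of value $\phi(\rho)$.*

*(c) Fix $c\in[\frac12,\frac45]$. If $\eta$ is sufficiently small and $(1-\eta)c\le\rho\le c$, there is a test of value at most $\phi(\rho)+0.126$.*

*Proof:* A subscript $\pm$ means that a matrix is written in the orthonormal basis $(1,1)^T/\sqrt2$, $(1,-1)^T/\sqrt2$. In this basis $N(\alpha,\beta)$ is diagonal, and the bar changes the sign of the off-diagonal entries. The entries $F_{11}$ and $T_{11}$ always refer to the original basis.

(a) Take $\Omega'=\Omega''=F=N(1+\rho,1-\rho)$, $T=\operatorname{diag}(\eta,1)$ and $d=\eta$. All four conditions follow from $F_{11}=1$ and $\eta\le\frac{1+\eta}2\le1-\rho$. The value is $\frac12\log(1-\rho^2)=\phi(\rho)$.

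(b) Put $\alpha=1+\rho\ge9/5$ and $u=6/(1-6\eta)\in(6,8]$. Define

$$E(g,w)=\alpha\begin{bmatrix}g&g\\g&g+2/w\end{bmatrix}=\alpha\begin{bmatrix}2g+1/w&-1/w\\-1/w&1/w\end{bmatrix}_\pm,$$

and take

$$\Omega'=N\Big(\alpha,\frac\alpha{u+3}\Big),\quad\Omega''=N\Big(\alpha,\frac\alpha u\Big),\quad F=E\big(\tfrac13,u+3\big),\quad T=E(\eta,u),\quad d=2\alpha\eta.$$

The first part of (T1) follows from

$$\frac{1+\rho}{1-\rho}\ge\frac{9+4\eta}{1-4\eta}\ge\frac{9-18\eta}{1-6\eta}=u+3.$$

The middle inequality is equivalent to $4\eta(1-24\eta)\ge0$. The smallest eigenvalue of $E(g,w)$ is at least its determinant divided by its trace, namely $\alpha g/(1+gw)$. For $F$ this is $\alpha/(u+6)\ge1/14\ge\eta$. For $T$ it is $\alpha\eta/(1+\eta u)\ge\eta$, because $\eta u\le1/3$. This proves (T1).

Averaging $E(g,w)$ with its bar gives $N(\alpha(2g+1/w),\alpha/w)$. Both of our choices have $2g+1/w\le1$, which proves (T2).

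For (T3), we compute

$$\Omega''-F=\frac\alpha{u+3}\begin{bmatrix}u/3&1\\1&3/u\end{bmatrix}_\pm\succeq0.$$

The same holds for $\bar F$, with the off-diagonal signs reversed.

For (T4), the identity $2/u=1/3-2\eta$ gives

$$T\preceq\alpha\operatorname{diag}(2\eta,\,2\eta+2/u)=\operatorname{diag}(d,F_{11}),\qquad d\le\frac\alpha{12}\le\frac\alpha{u+3}.$$

Since $|E(g,w)|=2\alpha^2g/w$, both ratios in (15) equal $\alpha/2$. The value is $\log\frac{1+\rho}2=\phi(\rho)$.

(c) Put $\beta=1-c$, $x=\frac{1+c}{1-c}\in[3,9]$ and $w=\frac{x-3}{12}\in[0,\frac12]$. Take

$$\Omega'=\beta N(x,1)+\eta I,\qquad\Omega''=\beta N(x,1+w)+\eta I,\qquad F=\beta\begin{bmatrix}x-4w&-2w\\-2w&1\end{bmatrix}_\pm,$$

together with $T=\operatorname{diag}(\eta,F_{11})$ and $d=\eta$. Here $F_{11}=2\beta(1+w)$ and $|F|=\beta^2(3+8w-4w^2)>0$.

The matrix $F$ is positive definite and does not depend on $\eta$. Together with $c-\eta\le\rho\le c$, this gives (T1) for small $\eta$. Condition (T2) follows from

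$$\tfrac12(F+\bar F)=\beta N(x-4w,1),\qquad\tfrac12(T+\bar T)=\big(\beta(1+w)+\eta/2\big)I.$$

Condition (T3) follows from $\Omega''-F=\beta w\begin{bmatrix}4&2\\2&1\end{bmatrix}_\pm+\eta I$, and (T4) is immediate.

The value is $\frac12\log(|\Omega'||\Omega''|/|F|)$. As $\eta\to0$, it tends to $\frac12\log\big((1-c^2)\psi(x)\big)$, where

$$\psi(x)=\frac{3x(x+9)}{27+30x-x^2}.$$

Meanwhile $\phi(\rho)$ tends to $\phi(c)=\frac12\log\big((1-c^2)\max\{1,x/4\}\big)$, uniformly over the permitted $\rho$. The identities

$$\frac1{\psi(x)}=\frac{12}{x+9}+\frac1x-\frac13,\qquad\frac{4\psi(x)}x=1+\frac{(9-x)^2}{27+30x-x^2}$$

show that $\psi(x)/\max\{1,x/4\}$ increases on $[3,4]$ and decreases on $[4,9]$. The limiting excess is therefore at most $\frac12\log\psi(4)=\frac12\log\frac{156}{131}<0.126$. ∎

**Lemma 5.** *Let $\eta$ be given by (11). If each mode $i$ has a test for $(\rho_i,\eta)$ of value $\nu_i$, then*

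$$C_{\rm comp}(K)\le\tfrac12\log|\Sigma|+\sum_i\nu_i. \tag{16}$$

*Proof:* First suppose that $m_1=m_2$. Place the tests on their modes to obtain full-size matrices, again called $\Omega',\Omega'',F,T$. Let $D$ be the diagonal matrix of the numbers $d$. Conditions (T1)–(T4) hold for these matrices block by block. By (11), all of them and their bars dominate $\Sigma^{-1}$, so the deficits below are defined. No independence between the modes of the code is assumed.

Write $\Delta_F=\Delta_1(F_{11})+\Delta_2(F_{11})$. By (T1) and (T2), Lemma 3 applies to both $(\Omega',F)$ and $(\Omega'',T)$.

For the first pair, (T3) and Lemma 2 give $\Delta(F)+\Delta(\bar F)\le2\Delta(\Omega'')$. Hence

$$R_1+R_2\le\tfrac12\log|\Sigma|+\log\frac{|\Omega'||F_{11}|}{|F|}+2\epsilon_n+2\Delta(\Omega'')-2\Delta(\Omega')-\Delta_F. \tag{17}$$

For the second pair, (T4) and Lemma 2 give

$$\begin{aligned}\Delta(T)+\Delta(\bar T)&\le\Delta(\operatorname{diag}(D,F_{11}))+\Delta(\operatorname{diag}(F_{11},D))\\&=\Delta(\operatorname{diag}(D,D))+\Delta_F\\&\le\Delta(\Omega')+\Delta_F.\end{aligned}$$

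Dropping the nonpositive terms $-\Delta_l(T_{11})$ from (13), we obtain

$$R_1+R_2\le\tfrac12\log|\Sigma|+\log\frac{|\Omega''||T_{11}|}{|T|}+2\epsilon_n+\Delta(\Omega')+\Delta_F-2\Delta(\Omega''). \tag{18}$$

The deficits in (17) and (18) add up to $-\Delta(\Omega')\le0$, and the determinants factor over the modes. Averaging the two inequalities and letting $n\to\infty$ proves (16).

Now suppose that $m_1>m_2$; the other case is symmetric. Give user 2 an additional $m_1-m_2$ separate scalar Gaussian links to the receiver, each with SNR $\lambda_{\min}$. Independent messages can be sent over these links and appended to $S$. This raises $C_{\rm comp}(K)$ by at least $\frac{m_1-m_2}2\log(1+\lambda_{\min})$, and it raises $\frac12\log|\Sigma|$ by exactly that amount.

The enlarged channel has equal ranks and the same $\eta$. Its new modes have $\rho=0$, so Lemma 4(a) gives them tests of value zero. The case already proved now implies (16). ∎

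### D. Sum capacity under covariance and power constraints

**Theorem 4.** *Consider a two-user channel with covariance constraint $K$. Suppose that $\lambda_{\min}\ge23$ and that, with $\eta=1/(1+\lambda_{\min})$, every $\rho_i$ satisfies*

$$\rho_i\le\tfrac12(1-\eta)\qquad\text{or}\qquad\rho_i\ge\tfrac45(1+\eta). \tag{19}$$

*Different modes may satisfy different alternatives. Then $C_{\rm comp}(K)=\Phi(K)$.*

*Proof:* By Lemma 4(a) and (b), mode $i$ has a test of value $\phi(\rho_i)$. Lemma 5 and (10) give $C_{\rm comp}(K)\le\Phi(K)$. Theorem 3 gives the reverse inequality. ∎

For the power constraint, define

$$\Phi^*(P)=\max_{\operatorname{tr}K_1,\operatorname{tr}K_2\le P}\Phi(K),\qquad C_{\rm cut}(P)=\sum_{l=1}^2\max_{\operatorname{tr}K_l\le P}\tfrac12\log|I+H_lK_lH_l^T|.$$

**Theorem 5.** *For a two-user channel, let $k_0$ be the number of principal angles with $\cos\theta_i\in[\frac12,\frac45]$. There is a finite $P_0$, depending on $H_1$ and $H_2$, such that*

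$$\Phi^*(P)\le C_{\rm comp}(P)\le\Phi^*(P)+0.126\,k_0\qquad\text{for all }P\ge P_0. \tag{20}$$

*In particular, if $k_0=0$, then $C_{\rm comp}(P)=\Phi^*(P)$ for all $P\ge P_0$. For any $k_0$, as $P\to\infty$,*

$$\Phi^*(P)=C_{\rm cut}(P)+\sum_{i=1}^k\log\max\big\{\sin\theta_i,\ \cos^2(\theta_i/2)\big\}+o(1). \tag{21}$$

*Proof:* All implied constants depend only on the channel matrices, and $P$ is large. The lower bound in (20) is Theorem 3. Taking $K_l=(P/t)I$ in (10) shows that

$$\Phi^*(P)\ge\tfrac{t_1+t_2}2\log P-O(1).$$

Call $K$ *competitive* if $\operatorname{tr}K_l\le P+t$ for both users and $\frac12\log|\Sigma|\ge\Phi^*(P)$. For such $K$, the matrix $H_lK_lH_l^T$ has at most $t_l$ nonzero eigenvalues, each $O(P)$. The last display then forces exactly $t_l$ nonzero eigenvalues, each at least a positive constant times $P$. So $\eta=O(1/P)$, uniformly over competitive $K$.

It follows that $M_l^{1/2}$ has the same range as $\Pi_l$, and its nonzero eigenvalues lie in $[\sqrt{1-\eta},1]$. Writing $M_1^{1/2}M_2^{1/2}=M_1^{1/2}\Pi_1\Pi_2M_2^{1/2}$ gives

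$$(1-\eta)\cos\theta_i\le\rho_i\le\cos\theta_i. \tag{22}$$

Hence there is a $P_0$ such that Lemma 4 applies to every mode of every competitive $K$ when $P\ge P_0$. We use part (a) if $\cos\theta_i<1/2$, part (b) if $\cos\theta_i>4/5$, and part (c) otherwise. Lemma 5 gives

$$C_{\rm comp}(K)\le\Phi(K)+0.126\,k_0\qquad\text{for all competitive }K. \tag{23}$$

Fix $P\ge P_0$ and take a reliable sequence of codes whose sum rates tend to $C_{\rm comp}(P)$. Along a subsequence, their covariances converge to some $K$ with $\operatorname{tr}K_l\le P$. For $0<\delta\le1$, the codes eventually satisfy the covariance constraint $K^\delta=(K_1+\delta I,K_2+\delta I)$. Thus

$$\Phi^*(P)\le C_{\rm comp}(P)\le C_{\rm comp}(K^\delta).$$

The cut-set bound (2) now shows that $K^\delta$ is competitive. Apply (23) to $K^\delta$ and let $\delta\to0$. Since $\Phi(K^\delta)\to\Phi(K)\le\Phi^*(P)$, this proves (20).

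Because $\phi\le0$, both a maximizer of $\Phi$ and a pair attaining $C_{\rm cut}(P)$ are competitive. Applying (10) and (22) to the first gives the upper bound in (21), and applying them to the second gives the lower bound. Here we use $\phi(\cos\theta)=\log\max\{\sin\theta,\cos^2(\theta/2)\}$. ∎

**Remark 2.** Some angles must be excluded from the exact formula. If $1/2<\cos\theta_1\le3/5$, then $\rho_i\le\cos\theta_1\le3/5$ for every $K$, so $\Phi^*(P)=C_{\rm sum}(P)$. By Theorem 2, $C_{\rm comp}(P)$ exceeds this by a positive constant at high power.

### E. Case study

#### 1) Single-antenna users

Let $t=1$, so that the power and covariance constraints coincide. For channel vectors $h_1$ and $h_2$ there is one mode, with

$$\rho=\frac{P|h_1^Th_2|}{\sqrt{(1+P\|h_1\|^2)(1+P\|h_2\|^2)}}.$$

When $h_1^Th_2\ge0$, the CFMA condition of [3, Lemma 1] is exactly $\rho\ge3/5$. With equal gains, our bounds also apply to the classical problem of computing a modulo sum.

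**Corollary 2.** *Let $t=1$ and $P\|h_1\|^2=P\|h_2\|^2=s$, and let $\theta$ be the principal angle. Let $C_\oplus$ be the largest common rate at which the sum of two messages over a prime field can be computed, where the field size may grow with $n$. Then*

$$C_\oplus=\begin{cases}\frac14\log\big((1+s)^2-s^2\cos^2\theta\big),&\cos\theta\le\frac12,\\[4pt]\frac12\log\dfrac{1+s+s\cos\theta}2,&s\ge23\ \text{ and }\ \cos\theta\ge\frac45\big(1+\frac2s\big).\end{cases}$$

*Proof:* The first expression is the largest common rate in the MAC capacity region, so Theorem 1 gives the first case.

In the second case, $\eta=1/(1+s)$ and $\rho=s\cos\theta/(1+s)$ satisfy (19). Theorem 4 gives $2C_\oplus\le\Phi=\log\frac{1+s+s\cos\theta}2$. For achievability, change the sign of one input if necessary so that $h_1^Th_2\ge0$, and project the output onto $h_1+h_2$. The result is a scalar channel with equal gains and SNR $s(1+\cos\theta)/2$. On this channel, CF [1] computes the modulo sum at rate $\frac12\log\big(\frac12+\frac{s(1+\cos\theta)}2\big)$. ∎

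#### 2) Users that span the receive space

If both channel matrices have rank $r$, all principal angles are zero. Theorem 5 is then exact for all large $P$. This covers almost every channel with $r\le t$, including the $2$-by-$2$ example in [3, Sec. V-C]. Under a covariance constraint, the threshold is explicit.

**Corollary 3.** *If $H_lK_lH_l^T\succeq23I$ for $l=1,2$, then $C_{\rm comp}(K)=\Phi(K)$.*

*Proof:* Here $\eta\le1/24$ and $M_l\succeq\frac{23}{24}I$. Every $\rho_i$ is therefore at least $23/24>\frac45(1+\eta)$, and Theorem 4 applies. ∎

## V. Numerical result

Table I shows the contribution of one principal angle to the gap $C_{\rm cut}(P)-C_{\rm comp}(P)$ as $P\to\infty$. The entries are evaluations of our formulas, and both rows add over the angles. The loss of the lattice scheme is $-\phi(\cos\theta)$, from (21). The loss that every code must incur is minus the limiting value of the test in Lemma 4.

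**Table I.** High-power sum-rate loss relative to the cut-set bound, in bits per angle.

| $\cos\theta$ | 0 | 0.3 | 0.5 | 0.55 | 0.6 | 0.7 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|---|---|---|---|
| Lattice scheme | 0 | 0.068 | 0.208 | 0.260 | 0.322 | 0.234 | 0.152 | 0.074 | 0 |
| Every code, at least | 0 | 0.068 | 0.208 | 0.201 | 0.196 | 0.187 | 0.152 | 0.074 | 0 |

The rows agree outside the interval $(1/2,4/5)$. They differ most at $\cos\theta=3/5$, where the lattice scheme changes from decoding both codewords to decoding their sum.

## VI. Conclusion

We have bounded the advantage of computing over decoding on the Gaussian MIMO MAC without assuming any structure in the codes. For two users, the advantage is absent at every power exactly when all principal angles are at least $60^\circ$. On those channels, more power cannot produce a computation gain for any code. When each angle is either above $60^\circ$ or below $\arccos(4/5)\approx36.9^\circ$, lattice codes attain the computation sum capacity exactly at all sufficiently large powers.

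Several cases remain open. For intermediate angles, we determine the high-power sum capacity only to within $0.126$ bit per angle, and Remark 2 shows that a formula other than (8) is needed on part of this range. When some angle is below $60^\circ$, we have not determined the low-power sum capacity or the rest of the boundary of the region. Our converses concern receivers that decode a function of the messages, so they do not bound relays that only quantize or amplify their observations.
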